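\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{How Much Noise Stops Active De-anonymization?\\ The Query Cost of Weak Group Membership Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, active de-anonymization is studied when the noise grows with the size of the social network. An attacker identifies one of $m$ users through noiseless identity queries and noisy membership queries about $n$ groups, each of which is queried at most once. For fixed noise, the known cost is about $(\ln m)/I$ queries, where $I$ is the mutual information of one response. First, an exact condition is given, for every graph, under which brute-force search is optimal. Next, dense random graphs with $\ln n=o(m)$ are considered, with both responses having probability bounded away from zero. If $mI\to\lambda\in(0,\infty)$ and $nI\to\infty$, the minimum expected cost divided by $m$ converges to the value of a stopping problem for two Brownian motions. This value is strictly above the entropy bound and strictly below the cost of the single-batch MAP attack. If $mI\to\infty$, $I\ln^4(mn)\to0$ and $nI\geq 8\ln(mI)$, the cost is $(\ln(mI)+o(1))/I$. Finally, when the only noise is a cache which retains a fraction $\Theta(1/m)$ of the memberships and $n/m\to\infty$, the limit is found in closed form and group intersection is shown to attain it.
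\end{abstract}

\section{Introduction}
A web browser holds a record of its owner's interests, and a social network publishes a second copy of much of this record under the owner's name. A malicious website which can compare the two may learn who is visiting it. Adding noise to what the browser reveals is a natural defense, and its designer needs to know how much noise is enough.

The attack was demonstrated by Wondracek et al.\ \cite{kruegel} and given a statistical model by Shirani, Garg and Erkip \cite{SGE17}. In that model the attacker holds a noisy scan of a bipartite graph joining $m$ users to $n$ groups, and has two kinds of queries:
\begin{itemize}
\item A group membership (GM) query tests whether the victim belongs to a given group. Its response is noisy.
\item A user identity (UID) query names a user and tests whether that user is the victim. Its response is exact, and a positive response ends the attack.
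\end{itemize}
Let $I$ be the mutual information between a scanned edge and the corresponding response. In \cite{SGE17}, a group intersection strategy (GIS), a maximum a posteriori (MAP) strategy and a typical set strategy are proposed, and the last needs about $(\ln m)/I$ queries. The information threshold strategy of \cite{SGE18} reduces the remainder to $O(\ln\ln m)$, and a first-order converse is given there. Other graph models are treated in \cite{SSE}. A threshold of order $(\ln m)/I$ also appears in \cite{LiuLi}, for de-anonymization under local differential privacy.

The asymptotic results of \cite{SGE17,SGE18,SSE} hold the noise fixed, and in that regime a UID query does little more than confirm a conclusion. But UID queries alone find the victim in $(m+1)/2$ steps on average, so the formula $(\ln m)/I$ must fail under heavy noise. We ask what replaces it, and at what noise level the groups stop being useful. Throughout, each group is queried at most once.

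Our first contribution is an exact criterion, valid for every graph, for brute-force search to be optimal (Theorem \ref{thm:bf}). On a dense random graph it is met when the correlation between an edge and a response falls to order $1/m$.

Our second and main contribution concerns dense random graphs with $\ln n=o(m)$, when both responses have probability bounded away from zero. We show that the cost drops from $m/2$ to $o(m)$ on the scale $I\asymp1/m$, provided $n\ge m$, and we identify the limiting curve (Theorems \ref{thm:limit} and \ref{thm:phi}). It is attained by alternating GM and UID queries, and the MAP strategy loses a factor which tends to $2$ as $mI$ grows. Above this scale the cost is $(\ln(mI)+o(1))/I$, provided $I\ln^4(mn)\to0$ and $nI\ge8\ln(mI)$ (Theorem \ref{thm:large}). Both converses allow the attacker to select groups adaptively with full knowledge of the scan.

Our third contribution shows that the type of noise matters as well as its amount. If the only noise is a cache which retains a fraction $\Theta(1/m)$ of the memberships, and $m\ll n\le e^{o(m)}$, the limit is different and the GIS attains it (Theorem \ref{thm:cache}).

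The closest work outside de-anonymization is on guessing. Massey \cite{Massey}, Ar\i kan \cite{Arikan} and Rioul \cite{Rioul} bound the number of guesses when the side information is given in advance, and our entropy bounds adapt Massey's maximum entropy argument. Azouaoui et al.\ \cite{Azouaoui} ask when a side-channel attacker should stop measuring and start enumerating keys, and give a heuristic answer. Verification combined with calls for side information is studied in a different model in \cite{Yueksel}, and a mean field game of sequential tests in \cite{CZ}. Our main converse borrows from De Masi et al.\ \cite{DFPS} the comparison of tail functions under alternating diffusion and cutting. Our threshold analysis uses the change of measure familiar from variable-length coding \cite{PPV}. To our knowledge, the limits below have not appeared before.

Section II sets up the model, Section III presents the strategies and results, and Section IV concludes. The proofs are in the Appendix.

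\section{Problem Formulation}
We use the model and notation of \cite{SGE17}. The true graph $g^0$ joins each of the users $u_1,\dots,u_m$ to each of the groups $r_1,\dots,r_n$ independently with probability $p$. The scanned graph $g^1$ independently omits each edge with probability $e_1$ and adds each non-edge with probability $e_2$. The victim's index $J$ is uniform and independent of the graphs. A GM response has false negative probability $f_1$ and false positive probability $f_2$.

Let $U_{ik}\in\{0,1\}$ indicate the edge $(u_i,r_k)$ in $g^1$. Given $g^1$ and $J=i$, the responses for different groups are independent, and the response for $r_k$ has law $W(\cdot|U_{ik})$. Here $W=P_{Y|U}$ is the channel from a scanned edge $U$, through the true edge, to the response $Y$.

\begin{Definition}
A strategy chooses each query as a function of $g^1$ and the earlier responses, and queries each group at most once. Its cost $Q$ is the number of queries up to and including the UID query which names $u_J$. We write $\bar Q(g^1)$ for the minimum of $\E(Q|g^1)$, and $\bar Q=\E\,\bar Q(g^1)$.
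\end{Definition}

Randomization does not lower this minimum, and brute-force search gives $\bar Q(g^1)\le(m+1)/2$.

\begin{Remark}
All three strategies of \cite{SGE17} query each group at most once. The restriction loses nothing if a repeated query returns the same response, as happens when $f_1=f_2=0$ or when the browser stores its noisy answers. We do not treat repeated queries with fresh noise, which the formal model of \cite{SGE17} also permits.
\end{Remark}

Put $a=P(U=1)$, $b=P(Y=1)$ and $I=I(U;Y)$, in nats. For $0<a,b<1$, let $\tilde u=(u-a)/\sqrt{a(1-a)}$ and $\tilde y=(y-b)/\sqrt{b(1-b)}$, and let $\rho$ be the correlation coefficient of $U$ and $Y$. Then
\[
W(y|u)=P_Y(y)(1+\rho\tilde u\tilde y).
\]
If $Y_1,\dots,Y_t$ are the responses for the groups with indices $k_1,\dots,k_t$, the likelihood ratio and the score of user $i$ are
\[
L_i(t)=\prod_{q\le t}(1+\rho\tilde U_{ik_q}\tilde Y_q),\qquad X_i(t)=\ln L_i(t).
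\]
All parameters may depend on $m$, and limits are taken as $m\to\infty$.

\begin{Definition}
The noise is \emph{two-sided} if $I\to0$ and $a,b\in[c,1-c]$ for a fixed $c>0$.
\end{Definition}

\begin{Example}
Suppose that $p\in(0,1)$ is fixed, the scan is exact, and the browser flips each answer with probability $\frac12-\varepsilon$, where $\varepsilon\to0$. The noise is two-sided, with $\mathrm{Cov}(U,Y)=2p(1-p)\varepsilon$ and $I\sim8p(1-p)\varepsilon^2$.
\end{Example}

\begin{Example}\label{ex:cache}
Suppose that $p\in(0,1)$ is fixed, the scan is exact, and the cache retains each membership with probability $s\to0$. Thus $f_1=1-s$ and $f_2=0$. Here $b=sp\to0$, so the noise is not two-sided, and $I\sim sp\ln(1/p)$.
\end{Example}

\section{Expected Number of Queries: Limits and Optimal Strategies}

\subsection{Brute-Force Search}
We first decide when the groups are worth nothing at all.

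\begin{Theorem}\label{thm:bf}
Let $g^1$ be any graph, with group sizes $d_1,\dots,d_n$, and let $\delta=|W(1|1)-W(1|0)|$. Then $\bar Q(g^1)=(m+1)/2$ if and only if
\[
\delta\, d_k(m-d_k)\le m\quad\text{for every }k.
\]
\end{Theorem}
\begin{proof} See Appendix \ref{app:bf}.\end{proof}

\begin{Remark}
If $a\in[c,1-c]$ and $\ln n=o(m)$, all groups have size $(a+o(1))m$ with high probability. Since $\delta a(1-a)=|\mathrm{Cov}(U,Y)|$, the random graph has a sharp threshold at $m|\mathrm{Cov}(U,Y)|=1$.
\end{Remark}

\subsection{Moving Threshold Strategy (MTS)}
The MTS is specified by thresholds $\beta(1),\dots,\beta(n)\in[-\infty,\infty]$ with $\beta(n)=-\infty$. The attacker queries the groups in index order. After the $t$th response it names, in decreasing order of score, all users not yet named who have $X_i(t)>\beta(t)$. The MAP strategy of \cite{SGE17} with a batch of $n'$ groups is the case in which $\beta(t)=\infty$ for $t<n'$ and $\beta(n')=-\infty$.

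Under two-sided noise, let each GM query take time $I$. The scores of the victim and of another user then behave like
\[
X^+_t=\sqrt2B_t+t,\qquad X^-_t=\sqrt2B'_t-t,
\]
where $B$ and $B'$ are independent standard Brownian motions. This leads to the following problem.

\begin{Definition}
A \emph{schedule} $\mathsf s$ consists of finitely many times $0<t_1<\dots<t_M$ and levels $\beta_1,\dots,\beta_M\in[-\infty,\infty]$ with $\beta_M=-\infty$. Let $\tau^\pm$ be the first $t_j$ at which $X^\pm_{t_j}>\beta_j$. Write $X^-\prec X^+$ if $\tau^-<\tau^+$, or if $\tau^-=\tau^+$ and $X^-$ is the larger at that time. Define
\[
C_\lambda(\mathsf s)=\frac{\E\tau^+}{\lambda}+P(X^-\prec X^+),\qquad
\Phi(\lambda,\nu)=\inf_{\mathsf s:\,t_M\le\nu}C_\lambda(\mathsf s),\qquad \Phi(\lambda)=\Phi(\lambda,\infty).
\]
\end{Definition}

The two terms of $C_\lambda$ account for the GM and the UID queries, respectively.

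\begin{Theorem}\label{thm:limit}
Suppose that the noise is two-sided, $mI\to\lambda\in(0,\infty)$, $nI\to\nu\in(0,\infty]$ and $\ln n=o(m)$. Then
\[
\bar Q/m\to\Phi(\lambda,\nu).
\]
Every schedule $\mathsf s$ with $t_M\le\nu$ yields an MTS with $\E(Q)/m\to C_\lambda(\mathsf s)$.
\end{Theorem}
\begin{proof} See Appendix \ref{app:limit}.\end{proof}

Thus the limit depends on $p,e_1,e_2,f_1,f_2$ only through $I$. Selecting among as many as $e^{o(m)}$ groups is no better, to first order, than querying them in a fixed order.

We have no closed form for $\Phi$, but it lies between two explicit curves. Let $\Psi(x)$ be the probability that a standard normal variable exceeds $x$.

\begin{Theorem}\label{thm:phi}
For every $\lambda>0$,
\[
\underline\Phi(\lambda):=\frac1\lambda\ln\frac{\lambda}{1-e^{-\lambda}}\;<\;\Phi(\lambda)\;<\;\Phi_{\rm MAP}(\lambda):=\min_{t>0}\Big\{\frac t\lambda+\Psi(\sqrt t)\Big\}.
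\]
Moreover, $\lambda\Phi(\lambda)=\ln\lambda+o(1)$ as $\lambda\to\infty$.
\end{Theorem}
\begin{proof} See Appendix \ref{app:phi}.\end{proof}

\begin{Remark}
The lower curve is the bound given by the maximum entropy argument, so that argument is never tight on this scale. The expression $t/\lambda+\Psi(\sqrt t)$ is the limiting cost of the MAP strategy with a batch of $t/I$ groups, so alternating the two kinds of queries always helps. For small $\lambda$ the two curves are $\frac12-\frac{\lambda}{24}+o(\lambda)$ and $\frac12-\frac{\lambda}{8\pi}+o(\lambda)$, and at $\lambda=1$ they give $0.458<\Phi(1)<0.461$. For large $\lambda$ we have $\lambda\Phi_{\rm MAP}(\lambda)\sim2\ln\lambda$, so the MAP strategy costs twice the optimum. This is the ratio of capacity to cutoff rate for a very noisy channel; see \cite{Arikan} for the role of the cutoff rate in guessing.
\end{Remark}

\begin{Corollary}\label{cor}
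Suppose that the noise is two-sided, $n\ge m$ and $\ln n=o(m)$. Then $\bar Q\sim m/2$ if and only if $mI\to0$, and $\bar Q=o(m)$ if and only if $mI\to\infty$.
\end{Corollary}
\begin{proof} See Appendix \ref{app:phi}.\end{proof}

Above the critical scale, the cost can be found to within a vanishing fraction of one nat.

\begin{Theorem}\label{thm:large}
Suppose that the noise is two-sided, $mI\to\infty$, $nI\ge8\ln(mI)$ and $I\ln^4(mn)\to0$. Then
\[
\bar Q=\frac{\ln(mI)+o(1)}{I},
\]
and this value is attained by an MTS.
\end{Theorem}
\begin{proof} See Appendix \ref{app:large}.\end{proof}

\begin{Remark}
For $I=m^{-\alpha}$ with $0<\alpha<1$ and $n=m$, the cost is asymptotic to $(1-\alpha)(\ln m)/I$. The fixed-noise formula therefore overstates the protection by a factor $1/(1-\alpha)$. Informally, the optimal attack names a user once that user's posterior probability reaches about $I$, whereas the attack of \cite{SGE18} waits until it is close to one.
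\end{Remark}

\subsection{Group Intersection Strategy (GIS)}
We now turn to Example \ref{ex:cache}. The GIS discards negative responses. We use the version which queries groups in index order until $k$ responses are positive, and then names the common members of those $k$ groups in index order. If the groups run out first, it names all users.

\begin{Theorem}\label{thm:cache}
Let $p\in(0,1)$ be fixed, $e_1=e_2=f_2=0$ and $f_1=1-s$. Suppose that $msp\to\mu\in(0,\infty)$, $n/m\to\infty$ and $\ln n=o(m)$. Then
\[
\frac{\bar Q}{m}\to\min_{k\in\{0,1,2,\dots\}}\Big\{\frac k\mu+\frac{p^k}2\Big\},
\]
and the GIS with a minimizing $k$ attains this limit.
\end{Theorem}
\begin{proof} See Appendix \ref{app:cache}.\end{proof}

\begin{Remark}
Here $mI\to\lambda=\mu\ln(1/p)$. The minimum equals $\frac12$ exactly when $\mu\le2/(1-p)$, and in particular whenever $\lambda\le2$. In contrast, $\Phi(\lambda)<\frac12$ for all $\lambda>0$. A small cache can therefore give asymptotically full protection at a value of $I$ for which flipping answers cannot.
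\end{Remark}

\section{Conclusion}
We have determined the cost of active de-anonymization under heavy noise, for attacks which query each group at most once. On dense random graphs with two-sided noise and $m\le n\le e^{o(m)}$, the groups become exactly useless at correlation of order $1/m$, and useless to first order once the correlation is $o(1/\sqrt m)$. On the scale $1/\sqrt m$ the optimal attack alternates group and identity queries, and its cost is given by a Brownian stopping problem. With a small cache, group intersection is optimal instead. A description of the optimal Brownian schedule remains open, as does the effect of repeated queries with fresh noise.

\section{Appendix}

\subsection{Preliminaries}
Fix $g^1$ and a strategy. We may assume that it names no user twice, and that it eventually names every user if all UID responses are negative. Let $P_0$ be the law of the \emph{reference run}, in which all UID responses are negative and the GM responses are i.i.d.\ with law $P_Y$. Let $N_i$ be the number of GM queries made before $u_i$ is named, and let $K_i$ be the position of $u_i$ among the named users. Then $Q=N_J+K_J$.

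Until $u_i$ is named, the law of the attack given $J=i$ has density $L_i$ with respect to $P_0$. Let $S_r$ be $1/m$ times the sum of the current values of $L_i$ over the users not named in the first $r$ queries. It follows that, given $g^1$,
\begin{equation}\label{eq:S}
P(Q>r)=\E_0S_r,\qquad \E Q=\E_0\sum_{r\ge0}S_r .
\end{equation}

The letter $C$ denotes constants which do not depend on $m$. Under two-sided noise, $\tilde u$ and $\tilde y$ are bounded, $|\tilde u|$ is bounded away from zero, and $\rho\to0$. Taylor expansion gives $I=\rho^2/2+O(|\rho|^3)$ and
\begin{align}
\E[\ln(1+\rho\tilde u\tilde Y)\,|\,U=u]&=I+\gamma\tilde u,\qquad\gamma=O(I),\label{eq:drift}\\
\E[(1+\rho\tilde u\tilde Y)^{-1/2}\,|\,U=u]&=1-\rho^2\tilde u^2/8+O(|\rho|^3).\label{eq:half}
\end{align}
In \eqref{eq:drift} we used that a function of a binary variable is affine, and that this one is $O(\rho^2)$ and has mean $I$.

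\begin{Lemma}\label{lem:reg}
Let $a\in[c,1-c]$ and $\ln n=o(m)$. There is $\eta=\eta_m\to0$ such that the following holds with probability tending to one. For every $\ell$, every set $\mathcal K$ of at most $\ell$ groups and all signs $\sigma_k=\pm1$,
\begin{align}
\frac1m\sum_i\Big(\sum_{k\in\mathcal K}\sigma_k\tilde U_{ik}\Big)^2&\le C\ell+\eta\ell^2,\label{eq:A}\\
\frac1{m^2}\sum_{i,j}\Big(\sum_{k\in\mathcal K}\tilde U_{ik}\tilde U_{jk}\Big)^2&\le C\ell+\eta\ell^2.\label{eq:B}
\end{align}
\end{Lemma}
\begin{proof}
Let $\Gamma_{kk'}=\frac1m\sum_i\tilde U_{ik}\tilde U_{ik'}$. The diagonal entries are bounded. By Hoeffding's inequality and a union bound, with probability tending to one all other entries are at most $\eta=C\sqrt{\ln(mn)/m}$ in absolute value. The two left sides equal $\sum_{k,k'\in\mathcal K}\sigma_k\sigma_{k'}\Gamma_{kk'}$ and $\sum_{k,k'\in\mathcal K}\Gamma_{kk'}^2$.
\end{proof}

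We call such graphs \emph{regular}. The converses of Theorems \ref{thm:limit} and \ref{thm:cache} are proved uniformly over regular graphs, which suffices.

\subsection{Proof of Theorem \ref{thm:bf}}\label{app:bf}
For nonnegative weights $w=(w_i)_{i\in A}$ with total $|w|$, let
\[
G(w)=|w|+\sum_{\{i,j\}\subset A}\min(w_i,w_j).
\]
This is the minimum of $\sum_r r\,w_{i_r}$ over all orderings $i_1,i_2,\dots$ of $A$, attained by the decreasing order.

View a strategy as a finite decision tree. At each node let $A$ be the set of users not yet named, and let $w_i$ be the probability that $J=i$ and the node is reached. Then $\E Q$ is the sum of $|w|$ over the query nodes, and $G=(m+1)/2$ at the root. Assume the condition of the theorem. It suffices to show that at every query node
\begin{equation}\label{eq:G}
G(w)\le|w|+\sum_{\text{children }w'}G(w'),
\end{equation}
where $G=0$ at the leaves.

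For a UID query naming $u_i$, inequality \eqref{eq:G} follows by considering the orderings which begin with $i$.

For a GM query about $r_k$, let $A_u=\{i\in A:U_{ik}=u\}$ and $\alpha_u=|A_u|$. The children have weights $w_iW(y|U_{ik})$ for $y=0,1$. A pair within $A_0$ or within $A_1$ contributes equally to $G(w)$ and to $\sum G(w')$. For $i\in A_1$ and $j\in A_0$,
\begin{equation}\label{eq:pair}
\sum_y\min\{w_iW(y|1),w_jW(y|0)\}\ge(1-\delta)\min(w_i,w_j).
\end{equation}
Using $\min(w_i,w_j)\le(\alpha_1w_i+\alpha_0w_j)/(\alpha_0+\alpha_1)$ and summing over these pairs gives
\[
G(w)-\sum_{w'}G(w')\le\delta\frac{\alpha_0\alpha_1}{\alpha_0+\alpha_1}|w|\le\delta\frac{d_k(m-d_k)}m|w|\le|w|.
\]
The middle step holds because $\alpha_0\alpha_1/(\alpha_0+\alpha_1)$ increases in both arguments. This proves \eqref{eq:G}.

Conversely, \eqref{eq:pair} is an equality at the root, where the weights are equal. Querying $r_k$ and then naming users in decreasing order of weight therefore costs $1+(m+1)/2-\delta d_k(m-d_k)/m$. This is less than $(m+1)/2$ if the condition fails for $k$.

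\subsection{Proof of Theorem \ref{thm:limit}}\label{app:limit}
\emph{Achievability.} Given a schedule, use the threshold $\beta_j$ after $\min\{n,\lfloor t_j/I\rfloor\}$ GM queries, and the threshold $+\infty$ at earlier steps not of this form. Break ties at random. Condition on $J=1$ and average over the graph. Then $(X_1,X_2)$ is a random walk whose increments are $O(|\rho|)$. They have means $I$ and $-I+o(I)$, variances $2I+o(I)$, and covariance $O(|\rho|^3)=o(I)$. By the central limit theorem, its values at the $M$ checks converge in law to those of $(X^+,X^-)$ at $t_1,\dots,t_M$. Ties have probability zero in the limit. Hence
\[
\frac{\E Q}m=\frac{\E N_1}m+\frac1m+\frac{m-1}mP(K_2<K_1)\to\frac{\E\tau^+}\lambda+P(X^-\prec X^+).
\]

\emph{Converse.} We first cut the attack into stages, then show that within a stage the scores diffuse whichever groups are selected, and finally compare with a schedule.

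\emph{Step 1: stages.} Let $T=\nu$ if $\nu<\infty$, and let $T$ be a large constant otherwise. Fix an integer $M$ and put $h=T/M$. If $\nu<\infty$, let $\ell=\lceil n/M\rceil$ and add random groups so that there are $M\ell$ in all; this can only help the attacker. If $\nu=\infty$, let $\ell=\lceil h/I\rceil$. In both cases $\ell I\to h$ and $\ell/m\to h/\lambda$.

Fix a regular graph and an optimal strategy. If $\nu=\infty$, replace the $(M\ell+1)$th GM query and everything after it by a brute-force search. By Markov's inequality this adds at most $m\,P(Q>M\ell)\le m(\lambda/T+o(1))$ to the expected cost.

Next, postpone each UID query until the number of GM queries is a positive multiple of $\ell$, acting meanwhile as if its response were negative. Pad with unused groups where necessary. This leaves $K_J$ unchanged and adds at most $\ell$ to $N_J$. The new strategy has $M$ stages, each consisting of $\ell$ GM queries followed by some UID queries, and its reference run names every user.

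\emph{Step 2: one stage.} The \emph{tail function} of a set $A$ of users with scores $x_i$ is $F(x)=\frac1m|\{i\in A:x_i>x\}|$. Let $\xi$ be normal with mean $-h$ and variance $2h$, and define $HF(x)=\E F(x-\xi)$.

\begin{Lemma}\label{lem:stage}
Let $F$ and $F'$ be the tail functions of the unnamed users before and after the GM queries of a stage. Conditionally on the past, $\sup_x|F'(x)-HF(x)|\to0$ in $P_0$-probability, uniformly over regular graphs, strategies and pasts.
\end{Lemma}
\begin{proof}
Condition on the past. Let $k_1,\dots,k_\ell$ be the groups of the stage, and let $\Delta_i$ be the change in the score of $u_i$. Put $V_{ij}=\rho^2\sum_q\tilde U_{ik_q}\tilde U_{jk_q}$. Under $P_0$ the $\tilde Y_q$ are i.i.d.\ with mean $0$ and variance $1$, and $k_q$ is determined before $Y_q$ is drawn. Expanding the logarithm,
\[
\Delta_i=\rho\sum_q\tilde U_{ik_q}\tilde Y_q-\frac{V_{ii}}2-\frac{\rho^2}2\sum_q\tilde U_{ik_q}^2(\tilde Y_q^2-1)+O(\ell|\rho|^3).
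\]
The third term is a martingale sum with second moment $O(\ell\rho^4)$. Since $\ell\rho^2\to2h$, the last two terms vanish in probability.

The quantity $\tilde u^2-1$ is a bounded multiple of $\tilde u$. So \eqref{eq:A} and \eqref{eq:B} show that, for every choice of $\ell$ distinct groups, the average over all pairs $(i,j)$ of
\[
V_{ij}^2+(V_{ii}-2h)^2+(V_{jj}-2h)^2
\]
is $o(1)$, uniformly in the choice. Take expectations and apply Markov's inequality. For all but a vanishing fraction of the pairs, the displayed quantity has expectation at most some $\epsilon_m\to0$.

We use the martingale central limit theorem \cite[Cor.~3.1]{HH} with the Cram\'er--Wold device. It states that if an array of vector martingale differences is bounded by a sequence tending to zero, and its predictable covariance converges in probability to a constant matrix $\Sigma$, then its sums converge in law to $N(0,\Sigma)$. Along any sequence of the pairs just described, $(\Delta_i,\Delta_j)$ therefore converges in law to two independent copies of $\xi$. The limit has a continuous distribution function, so the distribution functions converge uniformly. The convergence is also uniform over graphs, strategies, pasts and such pairs, since the sequence was arbitrary.

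Now
\[
F'(x)-HF(x)=\frac1m\sum_{i\in A}\big[\ind\{\Delta_i>x-x_i\}-P(\xi>x-x_i)\big].
\]
Expanding the square shows that its second moment tends to zero uniformly in $x$. Both $F'$ and $HF$ are monotone with the same limits at $\pm\infty$, and $HF$ is continuous. For any $R$, choose at most $R$ points which split the range of $HF$ into intervals of length at most $1/R$. The supremum exceeds the maximum over these points by at most $1/R$, which proves the lemma.
\end{proof}

\emph{Step 3: comparison.} In the reference run, let $F_j$ be the tail function of the unnamed users just after the GM queries of stage $j$. Let $\kappa_jm$ be the number of users named in that stage, so that $\sum_j\kappa_j=1$. Write $\langle F\rangle=\int e^xF(x)\,dx$. At any moment, $S_r$ equals $\langle F\rangle$ for the current tail function $F$.

During the GM queries of a stage, $S_r$ is a $P_0$-martingale. After $q$ UID queries of stage $j$, the tail function is at least $(F_j-q/m)_+$, whichever users were named. Hence \eqref{eq:S} gives
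\begin{equation}\label{eq:cost}
\frac{\E Q}m\ge\E_0\sum_{j=1}^M\Big[\frac\ell m\langle F_j\rangle+\int_0^{\kappa_j}\langle(F_j-r)_+\rangle\,dr\Big].
\end{equation}

For the realized values $\kappa_1,\dots,\kappa_M$, define
\[
\bar F_0(x)=\ind\{x<0\},\qquad\kappa_0=0,\qquad\bar F_j=H(\bar F_{j-1}-\kappa_{j-1})_+ .
\]
Fix $\epsilon>0$. With probability $1-o(1)$, the error in Lemma \ref{lem:stage} is at most $\epsilon$ in all $M$ stages. The operator $H$ preserves order and constants. On this event, induction therefore gives $F_j\ge\bar F_j-j\epsilon$. Also $\bar F_j\le H^j\bar F_0$. So for every $B$ and every $r\geq0$,
\[
\langle(F_j-r)_+\rangle\ge\langle(\bar F_j-r)_+\rangle-M\epsilon e^B-\int_B^\infty e^xH^j\bar F_0(x)\,dx .
\]
Choosing $B$ large and then $\epsilon$ small makes both error terms arbitrarily small, uniformly in $\kappa$. Up to an arbitrarily small error, the sum in \eqref{eq:cost} is thus at least
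\begin{equation}\label{eq:bar}
\sum_{j=1}^M\Big[\frac h\lambda\langle\bar F_j\rangle+\int_0^{\kappa_j}\langle(\bar F_j-r)_+\rangle\,dr\Big].
\end{equation}

We claim that \eqref{eq:bar} is the cost of a schedule. The function $\bar F_j$ is continuous, with total mass $\kappa_j+\dots+\kappa_M$. Take $t_j=jh$ and choose $\beta_j$ with $\bar F_j(\beta_j)=\kappa_j$ and $\beta_M=-\infty$. By induction,
\[
\bar F_j(x)=P(\tau^-\ge t_j,\;X^-_{t_j}>x).
\]
The law of $X^+$ on $[0,t]$ has density $e^{x_t}$ with respect to that of $X^-$. Hence $\langle\bar F_j\rangle=P(\tau^+\ge t_j)$, and the first terms of \eqref{eq:bar} add up to $\E\tau^+/\lambda$. Likewise, $\langle(\bar F_j-r)_+\rangle$ is the probability that $X^+$ is preceded by a path stopped at time $t_j$ at the level $x$ with $\bar F_j(x)=r$. On the event $\tau^-=t_j$, the variable $\bar F_j(X^-_{t_j})$ is distributed according to Lebesgue measure on $[0,\kappa_j]$. So the second terms add up to $P(X^-\prec X^+)$.

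Therefore \eqref{eq:bar} is at least $\Phi(\lambda,\nu)$ for every $\kappa$. Accounting for Step 1,
\[
\liminf\frac{\bar Q}m\ge\Phi(\lambda,\nu)-\frac{T}{M\lambda}-\frac\lambda T\,\ind\{\nu=\infty\}.
\]
Let $M\to\infty$ and then, if $\nu=\infty$, let $T\to\infty$.

\subsection{Proofs of Theorem \ref{thm:phi} and Corollary \ref{cor}}\label{app:phi}
\emph{Lower bound.} Fix a schedule. Let $D_t=\exp(X^-_t)$, which is a martingale, and let $D=D_{\tau^-}$. Let $R$ be the conditional probability, given $X^-$, that an independent copy of $X^-$ precedes it. The stopped position has no atoms, so $R$ is uniform on $[0,1]$. Optional stopping and the change of measure give
\[
\E D=1,\qquad\E\tau^+=\E X^+_{\tau^+}=\E[D\ln D],\qquad P(X^-\prec X^+)=\E[DR].
\]
Let $g(r)=\lambda e^{-\lambda r}/(1-e^{-\lambda})$, so that $\E g(R)=1$. By Pinsker's inequality,
\[
\lambda\big(C_\lambda(\mathsf s)-\underline\Phi(\lambda)\big)=\E\Big[D\ln\frac D{g(R)}\Big]\ge\frac12\big(\E|D-g(R)|\big)^2 .
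\]
It remains to rule out a sequence of schedules along which $\E|D-g(R)|\to0$.

Suppose that there is one. Since $g(0)>1>g(1)$, we can fix $r\in(0,1)$ and $\theta>1$ with $g(r)=\theta^2$. The time $\tau^-$ is almost surely a nondecreasing function of $R$. Let $t^*$ be its essential supremum on $\{R\le r\}$. With probability $r-o(1)$ we have $R\le r$ and $D\ge\theta$, and then $D_t$ reaches $\theta$ by time $t^*$. Hence $t^*\ge t_0$ eventually, for a constant $t_0>0$.

Let $\zeta$ be the first time that $D_t=g(1)/2$. Let $\mathcal E$ be the event that $\zeta<t_0$ and $D_t<\theta$ on $[0,\zeta]$. Its probability is positive and does not depend on the schedule. On $\mathcal E\cap\{\tau^-\le\zeta\}$ we have $R\le r$ and $D<\theta$, so $g(R)-D\ge\theta^2-\theta$. On $\mathcal E\cap\{\tau^->\zeta\}$ the conditional mean of $D$ at time $\zeta$ is $g(1)/2$, whereas $g(R)\ge g(1)$. Thus
\[
\E|D-g(R)|\ge P(\mathcal E)\min\{\theta^2-\theta,\;g(1)/2\},
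\]
which is a contradiction.

\emph{Upper bound.} The difference $X^+_t-X^-_t$ is normal with mean $2t$ and variance $4t$. So the schedule with the single time $t$ costs $t/\lambda+\Psi(\sqrt t)$. This function has slope $-\infty$ at zero, and its minimum is attained at some $t>0$.

Add a check at time $t/2$ with a finite level $\beta$, and let $\pi=P(X^+_{t/2}>\beta)>0$. The first term of the cost falls by $t\pi/(2\lambda)$. The relation $X^-\prec X^+$ can become true only if $X^-_{t/2}>\beta$, which has probability at most $e^{-\beta}\pi$. The cost therefore falls strictly when $e^{-\beta}<t/(2\lambda)$.

\emph{Large $\lambda$.} We use Theorem \ref{thm:large}, whose proof does not rely on the present one. Let $\lambda_k\to\infty$. Take $a=b=\frac12$, $n=m^2$ and $I=\lambda_k/m$. By Theorem \ref{thm:limit}, we can choose $m=m_k$ so large that $|\bar Q/m-\Phi(\lambda_k)|\le\lambda_k^{-2}$, $I\ln^4(mn)\le1/k$ and $nI\ge8\ln\lambda_k$. Theorem \ref{thm:large} then gives $\lambda_k\Phi(\lambda_k)=\ln\lambda_k+o(1)$.

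\emph{The corollary.} Extra groups cannot increase $\bar Q$. Neither can an increase of $|\rho|$ with $a$, $b$ and the sign of $\rho$ fixed, because the attacker can simulate the weaker channel by replacing some responses with independent samples of $P_Y$. Compare with the channel having $|\rho|=\sqrt{2\lambda/m}$, and use Theorems \ref{thm:limit} and \ref{thm:phi}. If $\limsup mI<\lambda$, then $\liminf\bar Q/m\ge\underline\Phi(\lambda)$. This bound is positive and tends to $\frac12$ as $\lambda\to0$. If $\liminf mI>\lambda$, then
\[
\limsup\bar Q/m\le\Phi(\lambda,\lambda)\le\inf_{0<t\le\lambda}\{t/\lambda+\Psi(\sqrt t)\}.
\]
This bound is less than $\frac12$ and tends to $0$ as $\lambda\to\infty$. Applying the two statements along subsequences proves the corollary.

\subsection{Proof of Theorem \ref{thm:large}}\label{app:large}
Put $\Lambda=\ln(mI)$, which tends to infinity.

\emph{Achievability.} Fix $M\ge2$. For $1\le j<M$, define $z_j$ by $\Psi(-z_j)=j/M$, and let
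\[
n_j=\big\lfloor(\Lambda+z_j\sqrt{2\Lambda})/I\big\rfloor .
\]
Put $n_0=0$ and $n_M=\infty$. In the $j$th window $n_{j-1}<t\le n_j$, use the threshold
\[
\beta(t)=\beta_j=\Lambda+\ln\frac{M-j+1}M,
\]
and put $\beta(0)=\Lambda$. For the analysis, imagine infinitely many groups, and let $\tau_i$ be the first $t$ with $X_i(t)>\beta(t)$. The actual strategy names all remaining users at $t=n$. Conditioning on $J=1$ and averaging over the graph,
\begin{equation}\label{eq:ach}
\E Q\le\E\tau_1+1+mP(\tau_2\le\tau_1)+mP(\tau_1\ge n).
\end{equation}

By \eqref{eq:half}, $\E L_1(t)^{-1/2}=e^{-tI(1/4+o(1))}$. Since $nI\ge8\Lambda$, Markov's inequality gives
\[
mI\,P(\tau_1\ge n)\le e^\Lambda P(X_1(n-1)\le\Lambda)\le e^{\Lambda+\Lambda/2-2\Lambda+o(\Lambda)}\to0 .
\]

Let $\tilde P$ be the law under which the rows of $u_1$ and $u_2$ are conditionally independent given the responses, each being drawn through $P_{U|Y}$. On the first $t$ groups, $\tilde P$ has density $L_2(t)$ with respect to $P$. The law of $X_1$ is the same under both. Under $\tilde P$, the increments of $X_1$ and $X_2$ have mean $I$, variance $2I+o(I)$ and covariance $o(I)$. By the central limit theorem,
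\[
\frac{X_i(t)-\Lambda}{\sqrt{2\Lambda}}\;\Rightarrow\;z_j+G_i\qquad\text{for }t\in\{n_j,n_j+1\},
\]
jointly in $i\in\{1,2\}$, $1\le j<M$ and $t$, where $G_1,G_2$ are independent standard normal variables.

The event $X_i(t)>\Lambda$ implies $\tau_i\le t$. In the other direction, $e^{-X_i}$ is a $\tilde P$-martingale in its own filtration, and all thresholds are at least $\Lambda-\ln M$. Hence
\[
\tilde P\big(\tau_i\le t,\;X_i(t)\le\Lambda-\Lambda^{1/4}\big)\le Me^{-\Lambda^{1/4}}\to0 .
\]
At the times above, the events $\{\tau_i\le t\}$ and $\{X_i(t)>\Lambda\}$ thus differ with vanishing probability. Consequently the indices $j_1,j_2$ of the windows containing $\tau_1,\tau_2$ are asymptotically independent and uniform on $\{1,\dots,M\}$ under $\tilde P$. Also $P(\tau_1=n_j+1)\to0$ for $1\le j<M$.

We have $X_1(\tau_1)\le\beta(\tau_1-1)+O(|\rho|)$, so Wald's identity gives
\[
I\,\E\tau_1=\E X_1(\tau_1)\le\Lambda+\frac1M\ln\frac{M!}{M^M}+o(1).
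\]
Changing measure at time $\tau_2$,
\begin{align*}
mI\,P(\tau_2\le\tau_1)&=e^\Lambda\,\tilde\E\big[e^{-X_2(\tau_2)};\tau_2\le\tau_1\big]
\le\sum_{j=1}^Me^{\Lambda-\beta_j}\tilde P(j_2=j,\;j_1\ge j)\\
&=\sum_{j=1}^M\frac M{M-j+1}\cdot\frac{M-j+1}{M^2}+o(1)=1+o(1).
\end{align*}
Substituting in \eqref{eq:ach},
\[
I\,\E Q\le\Lambda+1+\frac1M\ln\frac{M!}{M^M}+o(1).
\]
The third term tends to $-1$ as $M\to\infty$. Letting $M$ grow slowly enough with $m$ gives $I\,\E Q\le\Lambda+o(1)$.

\emph{Converse.} Choose $\omega\to\infty$ with $\omega^3I\ln^4(mn)\to0$, and put
\[
\epsilon=\frac1{\omega\ln(mn)},\qquad\ell=\lceil C_1\omega^2\ln^3(mn)\rceil,\qquad T=\Big\lceil\frac{C_2\ln(mn)}I\Big\rceil,
\]
with large constants $C_1,C_2$. Call $u_i$ \emph{biased} for a set $\mathcal K$ of $\ell$ groups if $|\sum_{k\in\mathcal K}\tilde U_{ik}|>\epsilon\ell$. By Hoeffding's inequality this has probability at most $(mn)^{-2}$, independently over users. The probability that some $\mathcal K$ has $\ell$ biased users is at most $n^\ell m^\ell(mn)^{-2\ell}\le1/(mn)$. Since $\Lambda/(mn)\to0$, it suffices to prove the bound uniformly over graphs with no such $\mathcal K$.

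Fix such a graph and any strategy. Let $\sigma_i$ be the minimum of $N_i$ and the first $t$ with $L_i(t)\ge\omega mI$, and put $\sigma=\sigma_J$. By \eqref{eq:drift} and optional stopping,
\begin{equation}\label{eq:wald}
\E X_J(\sigma)=I\,\E\sigma+\gamma\,\E\sum_{t\le\sigma}\tilde U_{Jk_t}.
\end{equation}
The last term is the gain from selecting groups. We show that it vanishes.

By \eqref{eq:half}, there is $c'>0$ such that $L_J(t)^{-1/2}e^{c'It}$, stopped at $\sigma$, is a supermartingale. So $P(\sigma>t)\le\sqrt{\omega mI}\,e^{-c'It}$, and hence $I\,\E(\sigma-T)_+\to0$ if $C_2$ is large.

Divide the GM queries into consecutive blocks of $\ell$. If $\sigma_i\ge j\ell$, then $L_i(j\ell)\le2\omega mI$. Fewer than $\ell$ users are biased for the $j$th block, whichever groups it contains. Therefore
\[
P(\sigma\ge j\ell,\;u_J\text{ biased for block }j)=\frac1m\,\E_0\sum_iL_i(j\ell)\,\ind\{\sigma_i\ge j\ell,\;u_i\text{ biased for block }j\}\le2\ell\omega I .
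\]
Split the sum in \eqref{eq:wald} into the unbiased and the biased complete blocks up to time $\min(\sigma,T)$, one incomplete block, and the queries after time $T$. This gives
\[
I\,\E\Big|\sum_{t\le\sigma}\tilde U_{Jk_t}\Big|\le I\epsilon T+CI\ell\cdot\frac T\ell\cdot2\ell\omega I+CI\ell+CI\,\E(\sigma-T)_+ .
\]
The first term is $O(1/\omega)$, the next two are $O(\omega^3I\ln^4(mn))$, and the last tends to zero. Since $\gamma=O(I)$, we obtain $I\,\E\sigma=\E X_J(\sigma)+o(1)$.

Now $Q\ge\sigma+K_J$, so Jensen's inequality gives
\[
I\,\E Q\ge\E[X_J(\sigma)+IK_J]-o(1)\ge-\ln\E\big[L_J(\sigma)^{-1}e^{-IK_J}\big]-o(1).
\]
The event $L_J(\sigma)\ge\omega mI$ contributes at most $1/(\omega mI)$ to the last expectation. Off this event $\sigma=N_J$. In the reference run $K_1,\dots,K_m$ is a permutation of $1,\dots,m$, so
\[
\E\big[L_J(N_J)^{-1}e^{-IK_J}\big]=\frac1m\,\E_0\sum_ie^{-IK_i}=\frac1m\sum_{k=1}^me^{-Ik}\le\frac1{mI}.
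\]
Hence $I\,\E Q\ge\Lambda-\ln(1+1/\omega)-o(1)=\Lambda-o(1)$.

\subsection{Proof of Theorem \ref{thm:cache}}\label{app:cache}
\emph{Achievability.} Averaged over the graph, the responses are i.i.d.\ and positive with probability $sp$. The $k$th positive response arrives after $k/(sp)$ queries on average, and the groups run out first with probability $o(1)$. Every other user lies in the intersection with probability $p^k$, and comes before the victim in index order with probability $\frac12$. So $\E Q\le k/(sp)+1+(m-1)p^k/2+o(m)$.

\emph{Converse.} Fix a regular graph, an optimal strategy and an integer $B$, and put $T=Bm$. Consider the first $T$ queries of the reference run, adding idle steps if it ends earlier. After $r$ queries, let $\chi_r$ be the number of positive responses. Let $A_r$ be the set of unnamed users who belong to all the corresponding groups, and put $x_r=|A_r|/m$. The variable $\chi_T$ is dominated by a binomial variable with bounded mean, so each of its exponential moments is bounded.

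Unnamed users outside $A_r$ have $L_i=0$. For $i\in A_r$,
\[
L_i=p^{-\chi_r}\exp\Big(-s\sum_{k\in\mathcal N}(U_{ik}-p)+O(s^2T)\Big),
\]
where $\mathcal N$ is the set of groups with negative responses. The exponent is bounded because $sT=O(1)$. By \eqref{eq:A}, its mean square over all users is $o(1)$. Thus $S_r=p^{-\chi_r}(x_r+o(1))$ uniformly, and \eqref{eq:S} gives
\begin{equation}\label{eq:x}
\E_0[p^{-\chi_r}x_r]=P(Q>r)+o(1)\qquad\text{uniformly in }r\le T .
\end{equation}

Define $v(x)=\min_{k\ge0}\{kx/\mu+p^kx^2/2\}$ on $[0,1]$. For $x'\le x$,
\begin{equation}\label{eq:v}
v(x)\le\frac{x^2}2,\qquad v(x)\le\frac x\mu+\frac{v(px)}p,\qquad0\le v(x)-v(x')\le x(x-x').
\end{equation}
The first two inequalities and the monotonicity are immediate. For the last inequality, let $k$ be optimal at $x'$, with $k=0$ if $x'=0$. Then $k/\mu+p^kx'/2\le x'/2$, and so
\[
v(x)-v(x')\le(x-x')\Big(\frac k\mu+\frac{p^k(x+x')}2\Big)\le(x-x')\frac{x+x'}2 .
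\]

Let $\Pi_r=m\,p^{-\chi_r}v(x_r)$. A UID query lowers $x_r$ by at most $1/m$, so by \eqref{eq:v} it lowers $\Pi_r$ by at most $p^{-\chi_r}x_r$. For a GM query about $r_k$, put $\Delta_r=\frac1m\sum_{i\in A_r}(U_{ik}-p)$, and put $\Delta_r=0$ at other steps. With probability $sp$ the response is positive, $\chi_r$ increases by one, and $x_r$ becomes $px_r+\Delta_r$. Otherwise $\Pi_r$ is unchanged. By \eqref{eq:v}, the expected decrease is
\[
msp\cdot p^{-\chi_r}\Big(v(x_r)-\frac{v(px_r+\Delta_r)}p\Big)\le p^{-\chi_r}\big(x_r+o(1)+C|\Delta_r|\big).
\]

To bound $\sum_r|\Delta_r|$, divide the steps into windows of length $\ell=\lceil\sqrt m\rceil$. In a window without a positive response, $A_r$ differs from its initial value by at most $\ell$ users. Apply \eqref{eq:A} and the Cauchy--Schwarz inequality to that initial set, with signs chosen to produce absolute values. The window then contributes at most $\sqrt{C\ell+\eta\ell^2}+\ell^2/m=o(\ell)$. There are at most $\chi_T$ other windows, and each contributes at most $\ell$. Hence
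\[
\E_0\sum_{r<T}p^{-\chi_r}|\Delta_r|\le\E_0\big[p^{-\chi_T}(o(m)+\ell\chi_T)\big]=o(m).
\]

Summing the expected decreases, and using \eqref{eq:x} and $v(x)\le x/2$, we obtain
\[
m\,v(1)=\Pi_0\le\sum_{r<T}P(Q>r)+\frac m2P(Q>T)+o(m)\le\E Q+\frac m{2B}+o(m).
\]
The last step uses Markov's inequality and $\E Q\le m$. Since $B$ is arbitrary, $\liminf\bar Q/m\ge v(1)$, which is the stated minimum.

\end{document}
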